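# From Fixed-Length to Asymptotic Strong Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a single fixed-length code reveals about the strong coordination region of signals and actions over a noisy channel. Alphabets are finite, the channel has positive capacity, and private randomness is free. We show that one code of any length with small $L^1$ distance $\varepsilon$ can be turned into long codes with exponentially small distance, after moving the target and the rate of common randomness by $O(\sqrt\varepsilon\log^2(1/\varepsilon))$. This leads to an exact multi-letter characterization of the region by three statistics of a code: the mean of its joint type, its entropy, and the conditional covariance of its joint type. It also shows that the optimal distance decays exponentially throughout the interior of the region.

## I. Introduction

In a coordination problem, agents communicate so that their actions follow a target distribution [1], [2]. *Empirical coordination* asks that the joint type of the actions approach the target. *Strong coordination* asks that the whole sequence be close in $L^1$ distance to an i.i.d. sample from it. When the link is noisy and its input and output are observable, these signals must be coordinated together with the actions [3]–[5]. For this model, [4], [5] give an inner and an outer bound on the strong coordination region, and exponential convergence is proved in [5] inside the inner bound.

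Cervia, Oechtering and Skoglund [6] introduced the fixed-length version of the problem, where both the blocklength $n$ and the distance $\varepsilon$ are prescribed. Later finite-length work treats error-free links, for strong [7] and for empirical coordination [8]. These papers start from an asymptotic formula and study its corrections at length $n$.

We consider the opposite direction. Suppose that we are handed one code of length $n$ with small distance $\varepsilon$, and know nothing about its structure. Must its target be close to one that is asymptotically achievable? In channel coding, an outer code removes the errors of an inner code [9]. In empirical coordination it is enough to repeat the code. In strong coordination, repetition drives the distance to its maximum value $2$ unless the code is exact, and the discrepancy need not consist of symbol errors that an outer code could correct.

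We show that the answer is yes for finite alphabets and channels of positive capacity, when the nodes have private randomness. The loss does not depend on $n$, and the resulting codes have exponentially small distance (Theorem 1). The construction uses only the entropy of the given code and two moments of its joint type. It therefore characterizes the strong coordination region exactly, in multi-letter form (Theorem 2). The second moment that appears is a conditional variance, of the same kind as the channel dispersion of [10] used in [6]. We also extend exponential convergence from the inner bound of [4], [5] to the interior of the whole region (Theorem 3).

The main idea is to reserve a short segment of the block, in which the decoder adds fluctuations that complete the joint type to a multinomial vector. Several ingredients have precedents. Simulating a channel one type at a time goes back to [11], and we use soft covering [12], [13] to reduce the common randomness. Our deconvolution lemma uses the saddle-point method of local limit theorems [14]. In the resource theory of asymmetry, a comparison of variances or covariance matrices decides which i.i.d. pure-state conversions are possible [15], [16], and the sensitivity of variances to small errors is an obstacle there too. In our problem the given code is arbitrary, and neither node observes the joint type.

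Section II fixes the notation and the model. Section III states and proves the results.

## II. System model and background

### A. Preliminaries

Logarithms are in base $2$, except for $\ln$, and $h_2$ is the binary entropy. We write $\|\cdot\|_1$, $|\cdot|$ and $\|\cdot\|$ for the $L^1$, Euclidean and supremum norms. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $e_z$ is the unit vector at $z$. For a summable function $\nu$ on $\mathbb Z^d$, let $\hat\nu(\theta)=\sum_x\nu(x)e^{i\langle\theta,x\rangle}$. A quantity is *negligible* if it is at most $e^{-cN}$ for some $c>0$ and all large $N$.

**Lemma 1 (Properties of $L^1$ distance).**

1. Applying the same kernel to two distributions does not increase their distance.
2. If $\|P-P'\|_1\le\varepsilon\le 1/2$ on a set of size $M\ge2$, then $|H(P)-H(P')|\le\varepsilon\log(M/\varepsilon)$ [17, Lemma 2.7].
3. If $\nu,\nu'$ are supported in a common set of $M$ points of $\mathbb Z^d$, then $\|\nu-\nu'\|_1\le M\sup_{\theta\in[-\pi,\pi]^d}|\hat\nu(\theta)-\hat\nu'(\theta)|$, by Fourier inversion.

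**Lemma 2 (Soft covering, cf. [12], [13]).** Let $\Gamma$ and $\Xi$ take finitely many values. For a set $\mathcal T$ and a real $h$, let $\beta$ be the probability that $\Xi\notin\mathcal T$ or $P_{\Xi|\Gamma}(\Xi|\Gamma)>2^{-h}$. For every $M$ there are values $\Gamma_1,\dots,\Gamma_M$ of $\Gamma$ such that
$$\Big\|\frac1M\sum_{j=1}^M P_{\Xi|\Gamma=\Gamma_j}-P_\Xi\Big\|_1\le 2\beta+\sqrt{|\mathcal T|\,2^{-h}/M}.$$

*Proof.* Draw the $\Gamma_j$ i.i.d. Discarding the exceptional pairs from both distributions costs at most $2\beta$ in expectation. At a point $\xi\in\mathcal T$, the remaining average has variance at most $P_\Xi(\xi)2^{-h}/M$. Sum the standard deviations and apply the Cauchy–Schwarz inequality. ∎

### B. Point-to-point setting

All alphabets are finite. The source is i.i.d. with a distribution $\bar P_U$ of full support. The channel $\bar P_{Y|X}$ is memoryless and has positive capacity.

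In a code of length $n$, the encoder generates $X^n$ from $(U^n,C)$, and the decoder generates $V^n$ from $(Y^n,C)$. The common randomness $C$ is independent of the source. It has rate $R_0$ if it is uniform on at most $2^{nR_0}$ values. Both nodes may randomize privately, as they do in the schemes of [5], [6]. These assumptions hold throughout.

We abbreviate $S=(U,X)$ and $Z=(U,X,Y,V)$, with alphabets
$$\mathcal S=\mathcal U\times\mathcal X,\qquad \mathcal Z=\{(u,x,y,v):\bar P_{Y|X}(y|x)>0\}.$$
The targets form the polytope $\mathcal P$ of distributions $\bar P=\bar P_U\bar P_{X|U}\bar P_{Y|X}\bar P_{V|UXY}$ with the given source and channel. Let $P^\circ$ be the target whose factors for $X$ and $V$ are uniform, and set
$$p_\circ=\min_{z\in\mathcal Z}P^\circ(z)>0,\qquad \bar P_\gamma=(1-\gamma)\bar P+\gamma P^\circ .$$
The letter $K$ denotes positive constants that depend only on $\bar P_U$, $\bar P_{Y|X}$ and $|\mathcal V|$. Its value may change between occurrences.

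The *count vector* of $Z^n$ is $A=\sum_{i=1}^n e_{Z_i}$, so that $A/n$ is the joint type. Subscripts, as in $A_S$, denote marginals. For $P\in\mathcal P$ and $\phi:\mathcal Z\to\mathbb R$, define
$$\sigma_P^2(\phi)=\mathbb E_P\,\mathrm{Var}_P(\phi(Z)\mid S)=\min_{\psi:\mathcal S\to\mathbb R}\mathbb E_P(\phi(Z)-\psi(S))^2 .$$
The last expression shows that $\sigma^2_P(\phi)$ is concave in $P$. The minimum may be restricted to $\|\psi\|\le\|\phi\|$, so
$$|\sigma_P^2(\phi)-\sigma_{P'}^2(\phi)|\le4\|\phi\|^2\|P-P'\|_1. \tag{1}$$

### C. Asymptotic case

Let $\varepsilon_n^*(\bar P,R_0)$ be the least value of $\|P_{Z^n}-\bar P^{\otimes n}\|_1$ over codes of length $n$ and rate $R_0$, where $P_{Z^n}$ is the induced distribution. As in [6], the pair $(\bar P,R_0)$ is *$(\varepsilon,n)$-achievable* if $\varepsilon_n^*\le\varepsilon$. The *strong coordination region* $\mathcal R$ is the closure of the set of pairs with $\varepsilon_n^*\to0$. We call a pair *exponentially achievable* if $\varepsilon_N^*$ is negligible.

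The inner bound of [4], [5] consists of the pairs for which $\bar P$ is a marginal of some $\bar P_U\bar P_{W|U}\bar P_{X|UW}\bar P_{Y|X}\bar P_{V|WY}$ with
$$I(W;U)\le I(W;Y),\qquad R_0\ge I(W;UXV|Y). \tag{2}$$
The outer bound replaces $I(W;Y)$ by $I(X;Y)$. Pairs that satisfy (2) strictly are exponentially achievable [5, Sec. IV-A]. Our proofs use neither bound.

## III. From the non-asymptotic to the asymptotic case

The following definition lists the properties of a code that determine the region.

**Definition 1 (Certificate).** Let $\delta>0$. A code of length $n$ without common randomness is a *$\delta$-certificate* for $(\bar P,R_0)$ if
$$\|\mathbb EA/n-\bar P\|_1\le\delta, \tag{3a}$$
$$H(Z^n)\ge n\,(H(\bar P)-R_0-\delta), \tag{3b}$$
$$\mathbb E\,\mathrm{Var}(\langle\phi,A\rangle\mid S^n)\le n\,(\sigma_{\bar P}^2(\phi)+\delta\|\phi\|^2)\quad\text{for all }\phi:\mathcal Z\to\mathbb R. \tag{3c}$$

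Nothing is required of the $L^1$ distance of a certificate. Our main results, under the assumptions of Section II-B, are the following.

**Theorem 1 (Amplification).** There is a constant $K$ with the following property. Let $(\bar P,R_0)$ be $(\varepsilon,n)$-achievable for a single $n$, with $0<\varepsilon\le1/2$. If
$$K\sqrt\varepsilon\log(1/\varepsilon)\le\gamma\le1/2,$$
then $(\bar P_\gamma,\;R_0+K\gamma\log(1/\gamma))$ is exponentially achievable. In particular, as $\varepsilon\to0$, every $(\varepsilon,n)$-achievable pair lies within $O(\sqrt\varepsilon\log^2(1/\varepsilon))$ of $\mathcal R$, uniformly in $n$.

**Theorem 2 (Multi-letter characterization).** A pair $(\bar P,R_0)\in\mathcal P\times[0,\infty)$ belongs to $\mathcal R$ if and only if it has a $\delta$-certificate for every $\delta>0$.

For the third result, interiors are taken in the affine hull of $\mathcal P\times[0,\infty)$. Thus the target of an interior pair has full support on $\mathcal Z$. Let $\mathcal P_1$ be the convex hull of the distributions induced by deterministic codes of length one, and let $\alpha=\sum_y\min_x\bar P_{Y|X}(y|x)$.

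**Theorem 3 (Speed of convergence).**

1. The region $\mathcal R$ is the closure of its interior, and every interior pair is exponentially achievable.
2. If $(\bar P,R_0)\notin\mathcal R$, then $\inf_n\varepsilon_n^*(\bar P,R_0)>0$.
3. If $\alpha>0$, then $\varepsilon_n^*(\bar P,R_0)\ge\alpha^{n-1}\min_{P\in\mathcal P_1}\|P-\bar P\|_1$ for all $n$ and $R_0$.

Hence $\varepsilon_n^*=e^{-\Theta(n)}$ at every interior pair with $\bar P\notin\mathcal P_1$, provided that $\alpha>0$.

*Outline of the proofs.* The steps are as follows.

- A. We prove a deconvolution lemma for lattice distributions, with exponentially small error.
- B. We turn a fixed-length code into an *assisted* certificate, in which the decoder estimates and subtracts rare large deviations of the count vector.
- C. We repeat an assisted certificate and append a segment that makes the total count vector nearly multinomial. This proves Theorem 1.
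- D. We deduce Theorem 2.
- E. We deduce Theorem 3.

**Remark 1 (Comparison with empirical coordination).** Condition (3a) alone, for every $\delta$, describes the closed empirical coordination region. Indeed, convergence of the type implies convergence of its mean, and repeating a code makes the type converge to its mean. Condition (3b) is void when $R_0\ge\log|\mathcal Z|$. Cuff, Permuter and Cover conjectured that the strong and empirical regions agree under unlimited common randomness [2, Conjecture 1]. In the present model, Theorem 2 identifies (3c) as the only possible obstruction. We do not decide here whether it can always be met. Corollary 1 below removes it when the action is a function of $(U,X,Y)$.

**Remark 2 (Meaning of the variance condition).** Take a uniform binary source and a binary symmetric channel with crossover probability $p\in(0,1/2)$. Let $(X_1,X_2)=(U_2,U_1)$ and $(V_1,V_2)=(Y_2,Y_1)$. Under the mean type $\bar P$ of this code, $(U,V)$ and $(X,Y)$ are independent. For $\phi=\mathbb 1\{u\ne v\}+\mathbb 1\{x\ne y\}$, the left side of (3c) is $8p(1-p)$, which is twice $n\sigma_{\bar P}^2(\phi)$. However this code is repeated and permuted, its two mismatch counts remain equal, and an observer can detect this.

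### A. Preliminaries on deconvolution

We will divide one characteristic function by another. The next lemma shows that such a quotient is exponentially close to a characteristic function, provided that its formal covariance is positive definite.

**Lemma 3 (Deconvolution).** Fix $d\ge1$ and $r_0,\kappa,\rho>0$. There are $r\in(0,1]$, $c>0$ and $N_0$, depending only on these numbers, such that the following holds with $\Theta=[-r,r]^d$.

Let $\Lambda$ be holomorphic on $\{\zeta\in\mathbb C^d:|\zeta|<r_0\}$ and real at real points. Suppose that $|\Lambda|\le2$, $\Lambda(0)=0$ and $\nabla^2\Lambda(0)\succeq\kappa I$. For every $N\ge N_0$ there is a probability distribution $\nu$ on $\{x\in\mathbb Z^d:|x/N-\nabla\Lambda(0)|\le\rho\}$ such that
$$|\hat\nu(\theta)-e^{N\Lambda(i\theta)}|\le e^{-cN}\ \text{ on }\Theta,\qquad|\hat\nu(\theta)|\le e^{-cN}\ \text{ on }[-\pi,\pi]^d\setminus\Theta. \tag{4}$$

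*Proof.* All estimates are uniform in $\Lambda$ and in the lattice point $x$. Cauchy's estimates bound the derivatives of $\Lambda$ of each fixed order on $|\zeta|\le r_0/2$. By Taylor's formula we can fix $r\le1$, with $(1+2\sqrt d)r\le r_0/2$, such that for real $|t|\le r$ and $\theta\in2\Theta$,
$$\nabla^2\Lambda(t)\succeq\tfrac\kappa2I,\qquad \mathrm{Re}\,\Lambda(t+i\theta)\le\Lambda(t)-\tfrac\kappa8|\theta|^2. \tag{5}$$
We may assume that $\rho<\kappa r/4$. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $1$ on $\Theta$ and supported in $2\Theta$. Define
$$p(x)=(2\pi)^{-d}\int\chi(\theta)\,e^{N\Lambda(i\theta)-i\langle\theta,x\rangle}\,d\theta,\qquad x\in\mathbb Z^d .$$
This number is real, because $\Lambda(-i\theta)$ is the conjugate of $\Lambda(i\theta)$. We show that $p$ is nearly a probability distribution.

Fix $x$. Put $\Phi(\zeta)=\Lambda(\zeta)-\langle\zeta,x\rangle/N$ and $w=x/N-\nabla\Lambda(0)$. Let $t$ minimize $\Phi$ over the real ball $|t|\le r$. Since $\Phi$ is convex there and $\Phi(0)=0$, we have $\Phi(at)\le0$ for $a\in[0,1]$. We claim that
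$$p(x)=(2\pi)^{-d}\int_\Theta e^{N\Phi(t+i\theta)}\,d\theta+O(e^{-\kappa r^2N/8}). \tag{6}$$
By (5), the part of the integral defining $p(x)$ outside $\Theta$ is within this error. To shift the contour, note that
$$\partial_a\,e^{N\Phi(at+i\theta)}=-i\sum_jt_j\,\partial_{\theta_j}e^{N\Phi(at+i\theta)} .$$
The integral of the right side over $\Theta$ reduces to the faces of $\Theta$. There $|e^{N\Phi(at+i\theta)}|\le e^{-\kappa r^2N/8}$ by (5). Integrating over $a\in[0,1]$ proves (6).

Suppose that $|w|>\rho$. Since $\Phi(t')=-\langle t',w\rangle+O(|t'|^2)$, taking for $t'$ a small fixed multiple of $w/|w|$ shows that $\Phi(t)$ is below a fixed negative constant. By (5) and (6), $|p(x)|$ is negligible.

Suppose that $|w|\le\rho$. On the sphere $|t'|=r$ we have $\Phi(t')\ge\kappa r^2/4-\rho r>0$. Hence $t$ is an interior minimizer and $\nabla\Phi(t)=0$. Therefore
$$N\big(\Phi(t+i\xi/\sqrt N)-\Phi(t)\big)=-\tfrac12\langle\xi,\nabla^2\Lambda(t)\xi\rangle+O(|\xi|^3/\sqrt N),$$
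and by (5) the real part of the left side is at most $-\kappa|\xi|^2/8$. The integral in (6) thus equals
$$e^{N\Phi(t)}(2\pi/N)^{d/2}\big(\det\nabla^2\Lambda(t)\big)^{-1/2}(1+o(1)).$$
Its real part is positive for large $N$, so the negative part of $p(x)$ is negligible.

Let $q(x)=\max\{p(x),0\}\,\mathbb 1\{|w|\le\rho\}$. We have shown that $\sup_x|p(x)-q(x)|\le e^{-c_1N}$ for some $c_1>0$ and large $N$. Integrating by parts $d+1$ times in a largest coordinate of $x$ also gives $|p(x)|=O((N/\|x\|)^{d+1})$. Use the first bound for $\|x\|\le e^{c_1N/(d+1)}$, and the second for the other points, where $q=0$. It follows that $\|p-q\|_1$ is negligible.

By Fourier inversion, $\hat p(\theta)=\chi(\theta)e^{N\Lambda(i\theta)}$ on $[-\pi,\pi]^d$. In particular $\sum_xp(x)=1$, and $\hat p$ is negligible outside $\Theta$ by (5). Thus $\nu=q/\sum_xq(x)$ satisfies (4). ∎

### B. From a fixed-length code to an assisted certificate

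A small $L^1$ distance does not imply (3c), because an event of probability $\varepsilon$ can contribute about $\varepsilon n^2$ to the variance. We let the decoder estimate such deviations from a sparse sample of $S^n$.

Let $\mathbb L$ be the set of vectors $D\in\mathbb Z^{\mathcal Z}$ whose $(S,Y)$-marginal is zero. Changing only the actions $V_i$ changes a count vector by an element of $\mathbb L$.

**Definition 2 (Assisted certificate).** Consider a code of length $n$ with finite-valued common randomness $C$. Suppose that its encoder generates, together with $X^n$, a finite-valued *hint* $J$, which is not used in generating $V^n$. Let $D\in\mathbb L$ be a function of $(C,J,Y^n,V^n)$, and put $\Omega=(C,J,S^n)$. These data form an *assisted $\delta$-certificate* for $(\bar P,R_0)$ if (3a) holds and
$$H(Z^n|C)\ge n\,(H(\bar P)-R_0-\delta),\qquad H(J)\le n\delta, \tag{7a}$$
$$\mathbb E\,\mathrm{Var}(\langle\phi,A-D\rangle\mid\Omega)\le n\,(\sigma_{\bar P}^2(\phi)+\delta\|\phi\|^2)\quad\text{for all }\phi. \tag{7b}$$

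A certificate is an assisted certificate with $C$ and $J$ constant and $D=0$.

**Proposition 1.** If $(\bar P,R_0)$ is $(\varepsilon,n)$-achievable and $0<\varepsilon\le1/2$, then it has an assisted $\delta$-certificate with $\delta=K\sqrt\varepsilon\log(1/\varepsilon)$.

*Proof.* Take the given code. By Lemma 1 and $H(C)\le nR_0$,
$$\|\mathbb EA/n-\bar P\|_1\le\varepsilon,\qquad H(Z^n|C)\ge n\big(H(\bar P)-R_0-\varepsilon\log(|\mathcal Z|/\varepsilon)\big). \tag{8}$$
It remains to choose $J$ and $D$. For $z=(s,y,v)$, let $\xi(z)=e_z-\mathbb E_{\bar P}[e_Z|S=s]$. This conditional expectation is defined for every $s$ by the factors $\bar P_{Y|X}\bar P_{V|SY}$. Put $G=\sum_i\xi(Z_i)$.

Since $A-G$ is a function of $S^n$, the left side of (7b) is at most $\mathbb E\langle\phi,G-D\rangle^2$. Under $\bar P^{\otimes n}$, the mean of $\langle\phi,G\rangle^2$ is $n\sigma_{\bar P}^2(\phi)$. As $|\langle\phi,G\rangle|\le2n\|\phi\|$, under the code we have
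$$\mathbb E\langle\phi,G\rangle^2\le n\sigma_{\bar P}^2(\phi)+4\varepsilon n^2\|\phi\|^2. \tag{9}$$
Let $k=\lceil\varepsilon^{-1/2}\rceil$ and $L=\log(1/\varepsilon)\ge1$. If $n\le kL$, then (9) suffices, with $J$ constant and $D=0$. Assume from now on that $n>kL$.

The encoder draws independent Bernoulli$(1/k)$ variables $\beta_1,\dots,\beta_n$. The hint lists the $\beta_i$, and also the $S_i$ for which $\beta_i=1$. Thus
$$H(J)\le n\big(h_2(1/k)+k^{-1}\log|\mathcal S|\big), \tag{10}$$
which is at most $Kn\sqrt\varepsilon L$. The vector $\tilde G=k\sum_i\beta_i\xi(Z_i)$ is a function of $(J,Y^n,V^n)$.

Fix $v_0\in\mathcal V$ and define a linear map by $\Pi e_{(s,y,v)}=e_{(s,y,v)}-e_{(s,y,v_0)}$. It sends integer vectors into $\mathbb L$. For a constant $a\ge1$ chosen below, set
$$\tau=a\sqrt{nkL},\qquad D=\mathbb 1\{\|\tilde G\|>\tau\}\,\Pi\lfloor\tilde G\rfloor,\qquad M=\|G-\tilde G\|+\|(I-\Pi)G\|,$$
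where the floor is taken in each coordinate. If $\|\tilde G\|\le\tau$, then $\|G-D\|\le\tau+M$. Otherwise $G-D=(I-\Pi)G+\Pi(G-\lfloor\tilde G\rfloor)$. In both cases,
$$\|G-D\|\le K(\tau+M). \tag{11}$$

We next bound $M$. Given $Z^n$, each coordinate of $G-\tilde G$ is a sum of $n$ independent centered terms, each bounded by $k$ and of variance at most $k$. The same is true of $(I-\Pi)G$ given $S^n$, because this vector depends only on $(S^n,Y^n)$ and the channel is memoryless. It is also true of $G$ under $\bar P^{\otimes n}$.

Such a sum has fourth moment at most $3(nk)^2+nk^3\le4(nk)^2$. By Bernstein's inequality and $\tau\le an$, its modulus exceeds $\tau/4$ with probability at most $2\exp(-a^2L/(32(1+a)))$. We can therefore choose $a$, depending only on $|\mathcal Z|$, so that
$$\mathbb P\{M>\tau/2\}\le\varepsilon^2,\qquad \bar P^{\otimes n}\{\|G\|>\tau/2\}\le\varepsilon^2 .$$
The Cauchy–Schwarz inequality then gives $\mathbb E[M^2\mathbb 1\{M>\tau/2\}]\le K\varepsilon nk$.

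Let $\mathcal G$ be the event that $\|G\|\le\tau/2$ and $M\le\tau/2$. On $\mathcal G$ we have $D=0$, and $\mathbb P(\mathcal G^c)\le\varepsilon+2\varepsilon^2\le2\varepsilon$. By (11),
$$\begin{aligned}\mathbb E\langle\phi,G-D\rangle^2&\le\mathbb E\big[\langle\phi,G\rangle^2\mathbb 1\{\|G\|\le\tau/2\}\big]+K\|\phi\|^2\,\mathbb E\big[(\tau+M)^2\mathbb 1_{\mathcal G^c}\big]\\&\le n\sigma_{\bar P}^2(\phi)+K\varepsilon\tau^2\|\phi\|^2 .\end{aligned}$$
In the first term we passed to $\bar P^{\otimes n}$, using that the integrand is at most $K\tau^2\|\phi\|^2$. Since $\varepsilon\tau^2\le Kn\sqrt\varepsilon L$, this proves (7b). ∎

### C. Concatenated coordination scheme

Theorem 1 follows from Proposition 1 and the next result.

**Proposition 2.** There is a constant $K$ such that, if $(\bar P,R_0)$ has an assisted $\delta$-certificate and $K\delta\le\gamma\le1/2$, then $(\bar P_\gamma,R_0+K\gamma\log(1/\gamma))$ is exponentially achievable.

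The proof occupies this subsection. Let $I_\circ$ be the value of $I(X;Y)$ for uniform $X$. It is positive because the capacity is positive. Set
$$\eta=\frac{\gamma}{2+4(\log|\mathcal S|+1)/I_\circ},\qquad P=\bar P_\eta,\qquad \mu=P-(1-\eta)\,\mathbb EA/n .$$
We take $K$ large enough that $\delta\le\eta p_\circ/4$. By (3a),
$$\mu(z)\ge\eta p_\circ-\delta\ge\eta p_\circ/2\quad\text{for all }z\in\mathcal Z. \tag{12}$$

We first coordinate $P$ with two additional resources: an error-free link that is not itself coordinated, and common randomness of unrestricted rate. We then remove the link and reduce the rate.

The certificate is fixed, and the new blocklength $N$ tends to infinity. Constants in $O(\cdot)$ may depend on the certificate and on $\gamma$. They do not depend on $N$ or on the tolerance $\rho>0$, which is fixed and sufficiently small.

#### 1) Encoder

Split the $N$ positions into $m=\lfloor(1-\eta)N/n\rfloor$ *main blocks* of length $n$ and a *control segment* of length $N-mn$. The nodes always run independent copies of the certificate on the main blocks. Write $C_j,J_j,\Omega_j,A_j,D_j$ for the variables of block $j$.

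The encoder also draws an auxiliary sequence $\tilde X^N$ from $U^N$ through $P_{X|U}^{\otimes N}$. Let $T$ be the count vector of $(U^N,\tilde X^N)$. It has exactly the law of the $S$-count under $P^{\otimes N}$. Put $T'=T-\sum_j(A_j)_S$. The $U$-marginal of $T'$ is the count of the source symbols in the control segment.

Let $\mathcal E$ be the event that $\|T/N-P_S\|_1\le\rho$ and that the type of $(\Omega_1,\dots,\Omega_m)$ is within $\rho$ of the law of $\Omega$ in $L^1$ distance. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)$ is negligible. On $\mathcal E$, by (12),
$$T'/N=\mu_S+O(\rho),\qquad T(s)\ge T'(s)\ge N\eta p_\circ/4\quad\text{for all }s. \tag{13}$$
The encoder can therefore choose the inputs of the control segment so that its $S$-count is $T'$.

Over the link it sends the $S$-sequence of the control segment, all the hints, $T$, and the type of the $\Omega_j$. The last two items take $O(\log N)$ bits. On $\mathcal E$, type counting and (7a) leave at most $2^{m(H(J)+n\delta)}\le2^{2\delta N}$ sequences of hints. For large $N$, the message has at most
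$$\eta N(\log|\mathcal S|+1) \tag{14}$$
bits. Off $\mathcal E$, the message and the control segment are arbitrary.

#### 2) The missing fluctuations

We condition on $(U^N,\tilde X^N,\Omega_1,\dots,\Omega_m)$ and assume that $\mathcal E$ holds. All bounds are uniform over these conditions. The main blocks and the outputs of the control segment are now independent, and the law of block $j$ depends only on $\Omega_j$.

Fix $v_0\in\mathcal V$, and for each $s$ choose a base point $z_s=(s,y_s,v_0)\in\mathcal Z$. An integer vector with known $S$-marginal is determined by its $d=|\mathcal Z|-|\mathcal S|$ other coordinates, and we identify it with a point of $\mathbb Z^d$. We regard $\zeta\in\mathbb C^d$ as a function on $\mathcal Z$ that vanishes at the base points. If $d=0$, the total count is determined by $T$ and already has the required law, so we assume $d\ge1$.

Define
$$F_s(\zeta)=\mathbb E_P[e^{\zeta(Z)}\mid S=s],\qquad \tilde F_\omega(\zeta)=\mathbb E[e^{\langle\zeta,A-D\rangle}\mid\Omega=\omega],$$
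$$\Lambda(\zeta)=\frac1N\sum_sT(s)\ln F_s(\zeta)-\frac1N\sum_{j=1}^m\ln\tilde F_{\Omega_j}(\zeta).$$
There are finitely many functions $F_s$ and $\tilde F_\omega$, so all of them are within $1/2$ of $1$ on a fixed ball $|\zeta|<r_0$. On that ball $\Lambda$ is holomorphic and $|\Lambda|\le2$. On the $d$ free coordinates,
$$\nabla\Lambda(0)=\mu+(1-\eta)\,\mathbb ED/n+O(\rho). \tag{15}$$

A real $\phi$ that vanishes at the base points satisfies $\sigma^2_{P^\circ}(\phi)\ge p_\circ\|\phi\|^2/2$. To see this, keep only the terms of a point where $|\phi|$ is largest and of its base point. Concavity of $\sigma^2_P$ and (7b) now give
$$\begin{aligned}\langle\phi,\nabla^2\Lambda(0)\phi\rangle&=\sigma_P^2(\phi)-\frac{1-\eta}{n}\,\mathbb E\,\mathrm{Var}(\langle\phi,A-D\rangle\mid\Omega)+O(\rho)\|\phi\|^2\\&\ge\big(\eta p_\circ/2-\delta-O(\rho)\big)\|\phi\|^2\ \ge\ \frac{\eta p_\circ}{8d}\,|\phi|^2 .\end{aligned}$$
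Lemma 3 thus provides a distribution $\nu$, which we view as a law on integer vectors with $S$-marginal $T'$. It depends only on $T$ and the type of the $\Omega_j$, so the decoder knows it.

**Lemma 4.** Let $\tilde B\sim\nu$ be independent of the main blocks. Up to a negligible $L^1$ error:

1. $\tilde B+\sum_j(A_j-D_j)$ is distributed as the count vector under $P^{\otimes N}$, conditioned on having $S$-marginal $T$;
2. $\tilde B_{SY}$ is distributed as the $(S,Y)$-count of the control segment.

*Proof.* All the laws involved are supported in a cube of side $O(N)$. By Lemma 1 it is enough to compare characteristic functions.

If $\theta\in[-\pi,\pi]^d\setminus\Theta$, some $z=(s,y,v)$ has $r<|\theta(z)|\le\pi$, whereas $\theta(z_s)=0$. Both points have conditional probability at least $\eta p_\circ$ given $s$. Hence $|F_s(i\theta)|$ is bounded away from $1$. By (13), both $\prod_sF_s(i\theta)^{T(s)}$ and $\prod_sF_s(i\theta)^{T'(s)}$ are negligible outside $\Theta$. So is $\hat\nu$, by (4). It remains to consider $\theta\in\Theta$.

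In part 1, the two characteristic functions are $\hat\nu(\theta)\prod_j\tilde F_{\Omega_j}(i\theta)$ and $\prod_sF_s(i\theta)^{T(s)}$. They differ by at most $e^{-cN}$, by (4) and the definition of $\Lambda$.

In part 2, we need only those $\theta$ that do not depend on $v$. For them $\langle\theta,D_j\rangle=0$, because $D_j\in\mathbb L$. Given $\Omega_j$, the outputs of block $j$ come independently from the channel, and $P_{Y|S}$ is that same channel. Therefore
$$\tilde F_{\Omega_j}(i\theta)=\prod_sF_s(i\theta)^{(A_j)_S(s)},\qquad\text{and so}\qquad e^{N\Lambda(i\theta)}=\prod_sF_s(i\theta)^{T'(s)} .$$
The last product is the characteristic function of the $(S,Y)$-count of the control segment, and (4) applies again. ∎

Part 2 is what makes the scheme implementable. The decoder cannot choose the channel outputs, but they already have the law that $\nu$ prescribes.

#### 3) Decoder and analysis of the $L^1$ distance

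The decoder knows the $(S,Y)$-count $B'$ of the control segment. It draws $\tilde B$ from $\nu$ conditioned on $\tilde B_{SY}=B'$. If this event has probability zero, it takes any integer vector with that marginal. Under our conditioning, $\tilde B$ is independent of the main blocks. By part 2 of Lemma 4, its law is at negligible distance from $\nu$.

The decoder computes the $D_j$ from the hints and sets
$$B=\tilde B-\sum_jD_j .$$
Then $B_{SY}=B'$. If $B\ge0$, it chooses the actions of the control segment so that the count vector of the segment is $B$. Otherwise it chooses them arbitrarily.

We now remove the conditioning. By Hoeffding's inequality, $\frac1N\sum_jD_j$ is within $\rho$ of $(1-\eta)\mathbb ED/n$, except with negligible probability. By (15) and the support of $\nu$, we then have $B/N=\mu+O(\rho)$ on the free coordinates. By (13), the same holds at the base points. Thus (12) shows that $B\ge0$, except with negligible probability.

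In that case the total count vector is
$$B+\sum_jA_j=\tilde B+\sum_j(A_j-D_j).$$
Apply part 1 of Lemma 4 and average over the conditioning. Since $T$ has the correct law, the law of the total count is at negligible distance from its law under $P^{\otimes N}$.

Finally, the nodes apply this scheme to the positions in a uniformly random order, taken from the common randomness. The source and the channel are memoryless, so the law of the count is unchanged. Given its count, $Z^N$ is now uniform on its type class, as it is under $P^{\otimes N}$. Hence $\|P_{Z^N}-P^{\otimes N}\|_1$ is negligible.

#### 4) Removing the link

Define $\lambda$ by $(1-\lambda)(1-\eta)=1-\gamma$, so that $\gamma/2\le\lambda\le1/2$. Using common randomness, the nodes mark each of $N$ positions independently with probability $\lambda$. Except with negligible probability, at least $\lambda N/2$ positions are marked and at least $N/4$ are unmarked. The nodes run the preceding scheme on the unmarked positions and send its message on the marked ones, as follows.

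Identify $\mathcal X$ with a cyclic group. At a marked position the encoder sends $X_i=c_i+E_i$, where $c_i$ is a code symbol and the $E_i$ are common, independent and uniform. The decoder outputs a uniform $V_i$. The channel from $c_i$ to $(Y_i,E_i)$ has capacity at least $I_\circ$.

We use a channel code of length $\lceil\lambda N/2\rceil$, padded with zeros. By (14), its rate is at most $2\eta(\log|\mathcal S|+1)/\lambda<I_\circ$. Below capacity there are codes with exponentially small maximal error probability [17, Ch. 10]. At negligible cost, we may therefore compute the distance as if the decoder received the true message.

In that comparison scheme, the $E_i$ make the marked $Z_i$ i.i.d. with law $P^\circ$ and independent of the unmarked ones. Averaging over the marks shows that the induced distribution is at negligible distance from
$$\big((1-\lambda)P+\lambda P^\circ\big)^{\otimes N}=\bar P_\gamma^{\otimes N}.$$

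#### 5) Reducing the rate of common randomness

Let $\Gamma$ collect all the common randomness used so far. It takes finitely many values. Given $\Gamma$, the main blocks $Z^n_{(1)},\dots,Z^n_{(m)}$ occupy known positions. They are independent, with the laws $P_{Z^n|C=C_j}$ of the certificate, since neither the message nor the control segment affects them. Hence
$$-\log P_{Z^N|\Gamma}(Z^N|\Gamma)\ge\sum_{j=1}^m-\log P_{Z^n|C}(Z^n_{(j)}|C_j).$$
Given the marks, the terms are i.i.d. and bounded, with mean $H(Z^n|C)$. Also, $mn/N$ concentrates exponentially around $1-\gamma$. Except with negligible probability, the sum is therefore at least
$$h=N\big((1-\gamma)H(Z^n|C)/n-\delta\big).$$
By the previous step, $Z^N$ lies in a typical set $\mathcal T$ of size at most $2^{N(H(\bar P_\gamma)+\delta)}$, again except with negligible probability.

By Lemma 2, we can replace $\Gamma$ by a uniform choice from a list of $\lfloor2^{NR}\rfloor$ values, at negligible cost, whenever $R\ge0$ and
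$$R>H(\bar P_\gamma)-(1-\gamma)H(Z^n|C)/n+2\delta .$$
We have $H(\bar P_\gamma)\le(1-\gamma)H(\bar P)+\gamma\log|\mathcal Z|+h_2(\gamma)$. By (7a), the right side of the display is at most
$$R_0+3\delta+\gamma\log|\mathcal Z|+h_2(\gamma)<R_0+K\gamma\log(1/\gamma).$$
This proves Proposition 2 and Theorem 1. ∎

### D. Characterization of the region

*Proof of Theorem 2.* Suppose that $(\bar P,R_0)$ has a $\delta$-certificate for every $\delta$. Proposition 2, with $\gamma=K\delta\to0$, shows that it is a limit of achievable pairs.

Conversely, by Theorem 1 every pair in $\mathcal R$ is a limit of exponentially achievable pairs. By (1) and continuity of entropy, a $\delta$-certificate for one pair is a $2\delta$-certificate for all pairs within some distance that depends only on $\delta$ and $|\mathcal Z|$. It is therefore enough to treat an exponentially achievable pair $(\bar P,R_0)$.

Its codes have distances $\varepsilon_n$ with $n\varepsilon_n\to0$. For any $\delta$ and large $n$, (8) and (9) show that such a code is an assisted $\delta$-certificate with $J$ constant and $D=0$. To remove the uniform variable $C$, concatenate the codes obtained by fixing $C$ to each of its values. The blocks are independent, so their means, entropies and expected conditional variances add. Per letter, the concatenated code has mean $\mathbb EA/n$, entropy $H(Z^n|C)/n$ and expected conditional variance $\mathbb E\,\mathrm{Var}(\langle\phi,A\rangle\mid C,S^n)/n$. It is a $\delta$-certificate. ∎

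**Corollary 1 (Deterministic actions).** Suppose that $V$ is a function of $(U,X,Y)$ under $\bar P$. Then $(\bar P,R_0)\in\mathcal R$ if and only if, for every $\delta>0$, some code without common randomness satisfies (3a) and (3b). In particular, $\bar P$ lies in the closed empirical coordination region if and only if $(\bar P,\log|\mathcal Z|)\in\mathcal R$.

*Proof.* Necessity follows from Theorem 2. For sufficiency, extend the function to all $(s,y)$, and let $Z_i^*$ be $Z_i$ with its action replaced by the prescribed one. Given a code that satisfies (3a) and (3b), use the hint of Proposition 1 with $k=\lceil\delta^{-1/2}\rceil$. Put $D=k\sum_i\beta_i(e_{Z_i}-e_{Z_i^*})\in\mathbb L$. Then
$$\langle\phi,A-D\rangle=\sum_i\phi(Z_i^*)+\sum_i(1-k\beta_i)\big(\phi(Z_i)-\phi(Z_i^*)\big).$$
Given $S^n$, the terms of the first sum are independent. By (3a), its expected conditional variance is at most $n(\sigma^2_{\bar P}(\phi)+\delta\|\phi\|^2)$.

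The second sum has mean zero given $Z^n$. Its second moment is at most $4k\delta n\|\phi\|^2$, because $\sum_i\mathbb P\{Z_i\ne Z_i^*\}\le n\delta$ by (3a).

Conditioning also on $J$ cannot increase the expected conditional variance. With (10), we obtain an assisted certificate with parameter $O(\sqrt\delta\log(1/\delta))$. Apply Proposition 2 and let $\delta\to0$. ∎

### E. Speed of convergence

*Proof of Theorem 3.* For part 1, let $K$ be the constant of Proposition 2, and consider the affine bijection
$$\Psi_\gamma(\bar P,R_0)=\big(\bar P_\gamma,\;R_0+K\gamma\log(1/\gamma)\big)$$
of the affine hull of $\mathcal P\times[0,\infty)$. It tends to the identity as $\gamma\to0$. By Theorem 2 and Proposition 2, every pair in $\Psi_\gamma(\mathcal R)$ is exponentially achievable when $0<\gamma\le1/2$. An interior pair of $\mathcal R$ has its preimage in $\mathcal R$ for small $\gamma$, so it is exponentially achievable.

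Next, a $\delta$-certificate for a pair of $\mathcal R$ is a $2\delta$-certificate throughout a neighborhood of that pair in $\mathcal P\times[0,\infty)$. Since $\mathcal P$ is convex, this neighborhood has interior points arbitrarily close to the pair. For small $\delta$, its image under $\Psi_{2K\delta}$ lies in $\mathcal R$. Letting $\delta\to0$ shows that the interior of $\mathcal R$ is dense in $\mathcal R$.

For part 2, if $\inf_n\varepsilon_n^*=0$, then Theorem 1 places the pair in the closed set $\mathcal R$.

For part 3, let $w(z)=\min_{x'}\bar P_{Y|X}(y|x')/\bar P_{Y|X}(y|x)\in[0,1]$. Multiply both $P_{Z^n}$ and $\bar P^{\otimes n}$ by $\prod_{i\ge2}w(z_i)$ and sum over $z_2,\dots,z_n$. This does not increase their distance.

The target becomes $\alpha^{n-1}\bar P$. The induced distribution becomes $\alpha^{n-1}P'$, where $P'$ is the law of $Z_1$ when $Y_2,\dots,Y_n$ are drawn from $\alpha^{-1}\min_x\bar P_{Y|X}(\cdot|x)$, independently of the inputs. In that experiment, condition on $C$, the private randomness, $U_2,\dots,U_n$ and $Y_2,\dots,Y_n$. What remains is a deterministic code of length one. Hence $P'\in\mathcal P_1$, and
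$$\|P_{Z^n}-\bar P^{\otimes n}\|_1\ge\alpha^{n-1}\|P'-\bar P\|_1 .$$
This proves part 3. ∎

**Remark 3 (Trade-off between distance and blocklength).** The regime studied in [6] has $\varepsilon$ of order $1/\sqrt n$. By Theorem 3, the optimal distance can vanish at this speed, or at any other subexponential speed, only on the boundary of $\mathcal R$. The boundary includes all pairs of $\mathcal R$ whose target has a zero on $\mathcal Z$, and for those we prove no upper bound on $\varepsilon_n^*$. The loss in Theorem 1 is independent of the given code. The exponent, and the length from which it applies, do depend on that code, and we have not optimized them.
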